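# Non-negative Elastic Net Decoding Answers Exactly the Acyclic Multi-Hop Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative elastic net (NNN) decoding retrieves the documents whose embeddings jointly reconstruct the query embedding. It was proposed so that the relevance of a document could depend on the rest of the corpus, as it does in multi-hop retrieval. However, its existing theory concerns one fixed corpus, where the decoder's ranking is itself an inner-product ranking. We determine which multi-hop queries NNN decoding can answer when the encoders never see the corpus, and the hyperparameters and solver accuracy do not depend on the number of entities.

Our main result is a dichotomy for conjunctive query templates: NNN decoding can retrieve the complete evidence if and only if the template is acyclic. For an acyclic template over $n$ entities, dimension $O(W\log n)$ and regularization of order $1/W$ suffice on all corpora, of any size, that have a unique answer and at most $W$ candidates per hop. This dimension is optimal at that regularization. For a cyclic template, every pair of encoders, in every dimension, fails on a corpus of constant size once $n$ is large. The acyclic class includes $k$-hop queries on which any retriever that scores documents independently needs $k$ adaptive rounds, unless it reads a constant fraction of the corpus.

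## 1 Introduction

Many questions can be answered only by combining several documents. To find who is married to the director of *Jaws*, a system needs one document that names the director and another that names his spouse. Nothing in the query distinguishes the second document from any other marriage record. It is relevant only because the first one is in the corpus.

Dense retrieval scores each document against the query alone, so it cannot express this dependence. Multi-hop systems therefore re-encode the query after each hop (Xiong et al., 2021) or run a network over an explicit graph (Shirzad et al., 2026). Okajima, Ida, Yoshida and Nakamura (2026) proposed a simpler alternative, NNN decoding. It keeps the precomputed embeddings and replaces inner-product scoring by one non-negative elastic net regression. They report gains on tool and multi-hop retrieval. They also prove that, for fixed embeddings and hyperparameters chosen per query, NNN decoding succeeds whenever dense retrieval does, and sometimes when it does not.

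That theorem leaves open which tasks joint decoding makes possible, and no comparison on a fixed corpus can settle this. When $\lambda_2>0$, the optimality conditions give document $x$ the coefficient $[u_x^\top r-\lambda_1]_+/\lambda_2$, where $u_x$ is its embedding and $r$ is the final residual. A query encoder that has memorized the corpus could output $r$ and obtain the same ranking by dense retrieval. The decoder can add expressive power only when the same encoders must serve different corpora.

We settle the question in that setting for conjunctive queries, the standard formal model of multi-hop questions. NNN decoding can answer every acyclic query template (Theorem 1), including all chains and trees of any length. It can answer no cyclic template, however the encoders are designed or trained (Theorem 2).

### 1.1 Contributions

1. We construct encoders with which a single NNN decoding step retrieves the evidence for any acyclic template. The dimension and hyperparameters do not depend on the size of the corpus (Theorem 1, Section 3).
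2. We prove that this is impossible for every cyclic template, with no assumption on the dimension or structure of the encoders (Theorem 2). This gives an exact characterization (Corollary 3).
3. We prove that, for each fixed template with a shared variable, the dimension and the ridge parameter of the construction are of optimal order (Theorem 4).
4. We show that one decoding step can replace $k$ adaptive rounds of any independent scorer, including a cross-encoder (Proposition 5).

### 1.2 Related Works

**Capacity of embedding-based retrieval.** Weller et al. (2026) and Bangachev et al. (2026) study the dimension and margin needed to realize a fixed relevance matrix by inner products. Jayaram (2026) and Agarwal et al. (2026) separate single-vector from multi-vector scoring. In these works, relevance is a property of a query–document pair, whereas here it also depends on the corpus. Our proof of Theorem 4 borrows from Bangachev et al. the idea of packing combinations of document embeddings.

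**Multi-hop retrieval.** Shirzad et al. (2026) prove that independent scoring needs very large embeddings to trace relations, while message passing on the graph does not. Query embedding methods (Hamilton et al., 2018; Sun et al., 2020) answer conjunctive queries through a sequence of operators that store or access the knowledge base. Sun et al. represent intermediate sets by sketches. Dong et al. (2020) write shortest paths as a Lasso on the incidence matrix. Our decoder receives only separately encoded, low-dimensional document vectors, and our characterization covers all possible encoders.

**Local consistency and symmetry.** Locally consistent marginals can always be glued together precisely when the hypergraph is acyclic (Vorob'ev, 1962; Beeri et al., 1983; Atserias and Kolaitis, 2021). Our positive result combines this gluing with sparse recovery (Candès and Tao, 2005). Our hard corpora are linear systems, in the spirit of the Tseitin-type constructions of Atserias and Kolaitis. Symmetric linear programs have known limits (Atserias et al., 2019), and convex quadratic programs respect equitable partitions (Mladenov et al., 2016). These results do not cover learned embeddings, which may treat every entity differently. We remove that asymmetry in two ways. One is a descent argument. The other uses Ramsey's theorem, as Naor and Stockmeyer (1995) did for node identifiers.

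### 1.3 Preliminaries

We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $[\,\cdot\,]_+=\max(\cdot,0)$. The set $[n]^E$ consists of all assignments $E\to[n]$, and $a|_Y$ is the restriction of $a$ to $Y$. For a vector $h$, $h_A$ is its restriction to the coordinates in $A$, and $h(A)$ is their sum. Standard basis vectors are written $e_x$. A subscript $H$ in $O_H$ or $\Theta_H$ allows the constants to depend on the template $H$.

## 2 Theoretical Analysis

We define multi-hop instances and success, state the results with proof outlines, and then interpret them. Full proofs are in Appendix A.

### 2.1 Multi-hop queries and the success set

**Templates and instances.** A *template* is a list $H=(E_1,\dots,E_k)$ of finite sets of variables, called *slots*. Put $V=\bigcup_tE_t$ and $\ell=\max(1,\max_t|E_t|)$.

- A *document* is a triple $x=(t,c,a)$, with slot $t\in[k]$, tag $c\in[n]$ and entities $a\in[n]^{E_t}$. The tag holds what a query can name, such as a relation or a known entity.
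- A *query* is a list of tags $q\in[n]^k$. A *corpus* $C$ is any set of documents.
- A *match* is an assignment $b\in[n]^V$ such that $(t,q_t,b|_{E_t})\in C$ for all $t$.

An *instance* is a pair $(q,C)$ with exactly one match. The $k$ documents of that match form the *evidence* $S$. In the opening example, $E_1=\{1\}$ has the tag "directed *Jaws*", and $E_2=\{1,2\}$ has the tag "is married to".

**Acyclicity and width.** Let $Y_t=E_t\cap(E_1\cup\dots\cup E_{t-1})$. The template is *acyclic* if its slots can be ordered so that each $t\ge2$ has a parent $\mathrm{par}(t)<t$ with $Y_t\subseteq E_{\mathrm{par}(t)}$. We then always use such an order. Otherwise the template is *cyclic*, as is the triangle $(\{1,2\},\{2,3\},\{3,1\})$.

A slot-$t$ document is a *candidate* if it occurs in a match of the first $t$ slots. The *width* of an instance is the largest number of candidates in one slot. It is at most $|C|$, and it equals 1 when each hop determines the next, however large the corpus is. Let $\mathcal I_W$ be the set of instances of width at most $W$.

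**Non-negative elastic net decoder.** *Encoders* are arbitrary maps $x\mapsto u_x$ and $q\mapsto v_q$ into the unit sphere of $\mathbb R^d$. They may depend on $H$, $n$ and $W$, but not on $C$. Fix $\lambda_1,\lambda_2\ge0$ with $\lambda:=\min(1,\lambda_1+\lambda_2)>0$. The decoder minimizes

$$F(w)=\frac12\Big\|\sum_xw_xu_x-v_q\Big\|_2^2+\lambda_1\|w\|_1+\frac{\lambda_2}2\|w\|_2^2$$

over $w\ge0$ supported in $C$. We call such $w$ *feasible* and write $F^\star_C$ for the minimum. As in the experiments of Okajima et al., the support of $w$ is ranked by coefficient.

**What counts as success.** We say that $w$ *retrieves* $S$ if every coefficient in $S$ is positive and exceeds every coefficient outside $S$. A solver stops at finite accuracy, so for a *tolerance* $\varepsilon\in(0,1]$ we define the success set

$$\Phi^\varepsilon_{\rm NNN}=\big\{\text{instances }(q,C):\ \text{every feasible }w\text{ with }F(w)\le(1+\varepsilon)F_C^\star\text{ retrieves }S\big\}.$$

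The tolerance plays the role of the margin in dense retrieval. Our positive result holds at $\varepsilon=1$, and our impossibility result holds for every $\varepsilon>0$.

### 2.2 Main result

**Theorem 1.** *Let $H$ be acyclic. For all $n$ and $W$ there are encoders of dimension $d=O(k^3\ell\,W\log n)$ such that $\mathcal I_W\subseteq\Phi^1_{\rm NNN}$ whenever $\lambda_1+\lambda_2\le2^{-15}/(k^5W)$.*

**Theorem 2.** *Let $H$ be cyclic. There is a constant $\kappa=\kappa(H)$ with the following property. Fix any $\lambda_1,\lambda_2,\varepsilon$, and put $\Lambda=\ln\frac2{\varepsilon\lambda}$. For any encoders, in any dimension:*

*(a) if $\ln n\ge\kappa\Lambda^2/\varepsilon$, some instance with $|C|\le\kappa\Lambda/\varepsilon$ lies outside $\Phi^\varepsilon_{\rm NNN}$;*

*(b) if $n$ exceeds a threshold $n_0(H,\lambda,\varepsilon)$, some instance with $|C|\le\kappa$ lies outside $\Phi^\varepsilon_{\rm NNN}$.*

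Since the width is at most $|C|$, Theorems 1 and 2(b) give the dichotomy.

**Corollary 3.** *A template is acyclic if and only if, for every $W$, there are $\lambda_1,\lambda_2,\varepsilon>0$ such that, for every $n$, some encoders achieve $\mathcal I_W\subseteq\Phi^\varepsilon_{\rm NNN}$.*

The next result shows that the parameters of Theorem 1 have the right order.

**Theorem 4.** *Suppose two slots of $H$ share a variable, $\lambda_2>0$, $W\ge16/\varepsilon$ and $n\ge8W$. If encoders of dimension $d$ achieve $\mathcal I_W\subseteq\Phi^\varepsilon_{\rm NNN}$, then*

$$\lambda_2\le\frac{256}{\varepsilon W}\qquad\text{and}\qquad d\ge\frac{W\ln\frac n{4W}}{4\ln\big(1+16/\sqrt{\varepsilon\lambda_2W}\big)}.$$

For such an acyclic template, at $\varepsilon=1$, $\lambda_2=\Theta_H(1/W)$ as in Theorem 1, and $n\ge16W^2$, the optimal dimension is therefore $\Theta_H(W\log n)$. Any other inverse-polynomial choice of $\lambda_2$ saves at most a factor $O(\log W)$.

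Finally, we compare with iterative retrieval. A *ranking call* specifies an arbitrary order on all possible documents and a quota. It returns the first documents of $C$ in that order, up to the quota. This covers dense, multi-vector and cross-encoder scoring. In one *round*, a retriever issues calls in parallel with total quota $K$. It may compute without limit between rounds.

**Proposition 5.** *For the chain $E_1=\{1\}$, $E_t=\{t-1,t\}$ $(2\le t\le k)$, there is a distribution on $\mathcal I_1$, with $|C|\le kn$, on which any retriever using fewer than $k$ rounds outputs the evidence with probability at most $3k^2K/n$.*

By Theorem 1, NNN decoding solves all these instances in dimension $O(k^3\log n)$.

*Proof outline of Theorem 1.* A small residual forces each slot to carry unit weight on correctly tagged documents. It also forces each slot and its parent to have nearly equal sketches of their marginals on the shared variables. By induction, the parent's marginal is nearly $W$-sparse, so sparse recovery shows that the marginals themselves nearly agree. Gluing along the tree then places most of the weight on the match.

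*Proof outline of Theorem 2.* Every cyclic template admits three corpora with the same pairwise statistics. One is a uniform mixture of matches, one has no match, and one has exactly one match. After averaging over entity names, a quadratic objective cannot distinguish them.

For (a), success means that adding a fresh match lowers the optimum by a factor $1+\varepsilon$. We show that a constant number of documents with no match then lower it by a comparable factor. Repeating this drives the optimum below what the penalty allows. For (b), we find entities on which the embeddings are nearly symmetric. In the corpus with one match, averaging the optimal coefficients within each slot then costs almost nothing and creates a tie.

### 2.3 Discussion of the result

**A mechanism for the dichotomy.** The objective sees documents only through inner products of pairs. A triangle and a hexagon look alike locally, since every edge meets one predecessor and one successor. In an acyclic template, agreement between neighboring documents already implies a global match. Theorem 2 shows that giving entities unrelated, high-dimensional embeddings cannot make up for the missing implication. Part (a) adds that, at constant tolerance, a cyclic template needs $\lambda\le e^{-\Omega_H(W)}$ as soon as entity names have $\Theta_H(W^2)$ bits.

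**Three kinds of template.** If no two slots share a variable, dense retrieval on the tags suffices. If two slots do, no independent scorer succeeds, even at width 2: which of two documents in one slot is relevant can depend on which partner the corpus contains. NNN decoding extends the solvable class from templates without joins to exactly the acyclic ones.

## 3 Encoders for acyclic templates: construction and inference

### 3.1 Construction

Choose unit vectors $\psi_0(c)$, $c\in[n]$, with pairwise inner products at most $1/2$. For each $t\ge2$, choose a matrix $\Psi_t$ with unit columns $\psi_t(y)$, $y\in[n]^{Y_t}$, and restricted isometry constant $1/(8k)$ at order $3W$. Random sign vectors provide these in dimensions $O(\log n)$ and $O(k^2\ell W\log n)$, by (R1) in the Appendix.

The embedding space has a *mass coordinate* and a *tag block* for every slot, and a *link block* for every $t\ge2$. Its dimension is $O(k^3\ell W\log n)$. Put $\mu_t=\sqrt{k-\deg(t)}\ge1$, where $\deg$ is the degree in the tree defined by $\mathrm{par}$. The vector $\tilde u_x$ of a document $x=(t,c,a)$ is zero except for:

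- $\mu_t$ in mass coordinate $t$, and $\psi_0(c)$ in tag block $t$;
- $\psi_t(a|_{Y_t})$ in link block $t$, if $t\ge2$;
- $-\psi_s(a|_{Y_s})$ in link block $s$, for every child $s$ of $t$.

The vector $\tilde v_q$ has $\mu_t$ in mass coordinate $t$ and $\psi_0(q_t)$ in tag block $t$, for every $t$. Its link blocks are zero. The link terms of a match cancel, so

$$\sum_{x\in S}\tilde u_x=\tilde v_q.\tag{1}$$

We have $\|\tilde u_x\|_2^2=k+1$ and $\|\tilde v_q\|_2^2=k^2-k+2=:\gamma^2$. The encoders are $u_x=\tilde u_x/\sqrt{k+1}$ and $v_q=\tilde v_q/\gamma$.

### 3.2 Inference

The decoder is unchanged. Suppose $\lambda_2>0$, and put $L=|C|+\lambda_2$. After $T$ steps from zero, FISTA has objective error at most $2L\|w^\star\|_2^2/(T+1)^2$, where $w^\star$ is the minimizer (Beck and Teboulle, 2009). Since $\lambda_2\|w^\star\|_2^2\le2F_C^\star$, it reaches tolerance $\varepsilon$ within $\lceil2\sqrt{L/(\varepsilon\lambda_2)}\rceil$ steps.

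The hops thus take place inside the solver, with no further call to an encoder. By Proposition 5, a solver that reaches the corpus only through a top-$K$ index still needs $k$ rounds when $K\ll n/k^2$.

## 4 Conclusion

Joint decoding changes which retrieval tasks can be solved. With encoders that never see the corpus and a single pair of hyperparameters, NNN decoding performs every acyclic join, at a dimension governed by the number of candidates per hop. No choice of encoders extends this to a cyclic join.

**Limitations and future directions.** Our results are theoretical. The encoders are constructed from exact entity names, and we do not show that training finds them. They are built for one template, and a fact that can fill several slots is indexed once per slot. Theorem 2 does not exclude encoders whose exact minimizer ranks correctly with a tolerance that vanishes as $n$ grows, and the threshold in part (b) is of Ramsey type. The impossibility proofs use that the loss is quadratic, so other reconstruction losses are a natural route to cyclic queries.

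## A Proofs

**Setup.** Let $U$ be the matrix with columns $u_x$, and write $v=v_q$. If $|C|\le N$ and $w^\star$ is a minimizer, then

$$\frac\lambda{8N}\le F_C^\star\le\frac12,\qquad\|v-Uw^\star\|_2\le1,\qquad\|w^\star\|_\infty\le\frac1\lambda.\tag{2}$$

The upper bounds follow from $F(w^\star)\le F(0)=1/2$. For the lower bound, if $\|w\|_1\le1/2$, the residual has norm at least $1/2$. Otherwise, the penalty is at least $\lambda_1/2+\lambda_2/(8N)$.

We use five published results.

- **(R1)** (Baraniuk et al., 2008.) For $s,M\ge1$ and $\theta\in(0,1)$, there is a matrix $\Psi$ with $M$ unit columns and $O(\theta^{-2}s\log2M)$ rows such that $\big|\|\Psi h\|_2^2-\|h\|_2^2\big|\le\theta\|h\|_2^2$ for all $s$-sparse $h$. By polarization, $|\langle\Psi h,\Psi h'\rangle|\le\theta\|h\|_2\|h'\|_2$ when $h,h'$ have disjoint supports of total size at most $s$.
- **(R2)** (Brault-Baron, 2016; see also Atserias and Kolaitis, 2021, Theorem 1 and Lemma 3.) If $H$ is cyclic, there is $Z\subseteq V$ with $|Z|\ge3$ such that the maximal sets among the $E_t\cap Z$ are either all $(|Z|-1)$-subsets of $Z$, or the edges of a single cycle through $Z$.
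- **(R3)** (Erdős, 1964.) For all $m,p$ there is $c$ such that, if $n'\ge(2Q)^c$, every $Q$-coloring of $[n']^m$ is constant on some product of $m$ sets of size $p$.
- **(R4)** (Product Ramsey theorem; Graham et al., 1990.) For all $m,M,Q$ and all large $n$, every $Q$-coloring of $\binom{[n]}2^m$ is constant on some $\prod_j\binom{B_j}2$ with all $|B_j|=M$.
- **(R5)** (Hilbert's inequality; Montgomery and Vaughan, 1974.) The $M\times M$ matrix with zero diagonal and off-diagonal entries $1/(i-i')$ has operator norm at most $\pi$.

### A.1 Proof of Theorem 1

We use the encoders of Section 3.1, and first record a standard consequence of (R1). For every vector $h$ and every set $A$ with $|A|\le W$,

$$\|h_A\|_1\le\frac1{4k}\|h_{A^c}\|_1+2\sqrt W\,\|\Psi_th\|_2.\tag{3}$$

To see this, split $A^c$ into blocks $T_1,T_2,\dots$ of size $W$, in decreasing order of $|h|$. Then $\sum_{j\ge2}\|h_{T_j}\|_2\le\|h_{A^c}\|_1/\sqrt W$. With $T=A\cup T_1$ and $\theta=1/(8k)$,

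$$(1-\theta)\|h_T\|_2^2\le\Big\langle\Psi_th_T,\Psi_th-\sum_{j\ge2}\Psi_th_{T_j}\Big\rangle\le\|h_T\|_2\Big(\sqrt{1+\theta}\,\|\Psi_th\|_2+\frac{\theta\|h_{A^c}\|_1}{\sqrt W}\Big).$$

Now (3) follows from $\|h_A\|_1\le\sqrt W\|h_T\|_2$.

*The residual is small.* Take an instance in $\mathcal I_W$ and a feasible $w$ with $F(w)\le2F_C^\star$. By (1), the weight $\sqrt{k+1}/\gamma\le1$ on each document of $S$ leaves zero residual. Hence $F_C^\star\le k(\lambda_1+\lambda_2)$. Put $z=\gamma w/\sqrt{k+1}$ and $\eta=\|\sum_xz_x\tilde u_x-\tilde v_q\|_2$. Since $\gamma^2\le2k^2$,

$$\eta^2=\gamma^2\|Uw-v\|_2^2\le8k^3(\lambda_1+\lambda_2)\le\frac1{2^{12}k^2W}.\tag{4}$$

*Masses and tags.* Let $m_t$ be the total $z$-weight in slot $t$, and let $o_t$ be the part of it on tags other than $q_t$. Mass coordinate $t$ gives $|m_t-1|\le\eta$. Pairing tag block $t$ with $\psi_0(q_t)$ gives $-\eta\le m_t-o_t/2-1$. Thus $o_t\le4\eta$.

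*Gluing.* We construct non-negative measures $\pi_t$ on the matches of the first $t$ slots. In each slot $s\le t$, the marginal of $\pi_t$ on documents will be at most $z$. Write $|\pi_t|$ for the total mass, and put $\delta_t=1+\eta-|\pi_t|\ge0$.

Let $\pi_1$ be $z$ restricted to the correctly tagged documents of slot 1. Then $\delta_1\le6\eta$.

Given $\pi_{t-1}$, consider four marginals on $[n]^{Y_t}$:

- $\nu$, from $\pi_{t-1}$;
- $\alpha$, from $z$ in slot $\mathrm{par}(t)$;
- $\beta$, from $z$ in slot $t$;
- $\beta'$, from the correctly tagged part of $z$ in slot $t$.

Let $A$ be the support of $\nu$. Each element of $A$ is the restriction of a candidate in slot $\mathrm{par}(t)$, so $|A|\le W$. Since $\nu\le\alpha$, we have $\alpha(A^c)\le\delta_{t-1}$.

Put $h=\alpha-\beta$. Link block $t$ gives $\|\Psi_th\|_2\le\eta$. Also, $\beta(A^c)=m_t-m_{\mathrm{par}(t)}+\alpha(A^c)+h(A)$. Therefore

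$$\|h_{A^c}\|_1\le\alpha(A^c)+\beta(A^c)\le2\delta_{t-1}+2\eta+\|h_A\|_1.$$

Substituting into (3) gives $\|h_A\|_1\le\delta_{t-1}/k+5\sqrt W\eta$.

Let $b$ be a match of the first $t-1$ slots, and let $x=(t,q_t,a)\in C$ satisfy $a|_{Y_t}=b|_{Y_t}=y\in A$. Then $b\cup a$ is a match of the first $t$ slots, because $Y_t$ contains all the variables common to $a$ and $b$. Set

$$\pi_t(b\cup a)=\frac{\pi_{t-1}(b)\,z_x}{\max(\nu(y),\beta'(y))}.$$

Summing over $a$ gives at most $\pi_{t-1}(b)$, and summing over $b$ gives at most $z_x$. So the marginal bounds persist. Using $\nu-\beta'\le h+(\beta-\beta')$, we get

$$|\pi_t|=\sum_{y\in A}\min(\nu(y),\beta'(y))\ge|\pi_{t-1}|-\|h_A\|_1-o_t.$$

Hence $\delta_t\le(1+1/k)\delta_{t-1}+9\sqrt W\eta$. Summing this recursion and using (4),

$$\delta_k\le9(e-1)k\sqrt W\eta\le16k\sqrt W\eta\le\tfrac14.$$

The measure $\pi_k$ is supported on the unique match. Every evidence document therefore has $z_x\ge|\pi_k|\ge3/4$. The other documents of slot $t$ have total weight at most $m_t-|\pi_k|\le\delta_k\le1/4$. So $w$ retrieves $S$. ∎

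### A.2 Proof of Theorem 2

*Reduction of the template.* Fix all tags, in both the query and the documents, to 1, and omit them from the notation. Take $Z$ from (R2). In the first case of (R2), split $Z$ into $m=|Z|$ singletons $V_1,\dots,V_m$. In the second, split the cycle into $m=3$ nonempty arcs $V_1,V_2,V_3$. In both cases, no slot meets every $V_j$, and for each $j$ some slot meets all of them except $V_j$.

Use only documents that have value 1 outside $Z$ and are constant on each $E_t\cap V_j$. Consecutive variables of an arc share a slot, so every match is constant on each $V_j$. We may thus treat each $V_j$ as one variable. From now on:

> $V=[m]$ with $m\ge3$, every slot is a proper subset of $[m]$, and every set $[m]\setminus\{j\}$ is a slot.

*Three corpora.* Let $p$ be the least prime with $p\ge m$. A *system* $L$ specifies, for each $j\in[m]$, one equation $\sum_{i\ne j}c_{ji}a_i=\xi_j$ over $\mathbb F_p$, with all $c_{ji}\ne0$. If $E_t=[m]\setminus\{j\}$, let $L_t$ be the solution set of equation $j$. If $|E_t|\le m-2$, let $L_t=\mathbb F_p^{E_t}$.

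Injections $g_i:\mathbb F_p\to[n]$, applied coordinatewise, turn $L$ into a corpus $g(L)=\{(t,g(a)):a\in L_t\}$. It has at most $N_0=kp^m$ documents, and its matches correspond to the solutions of the system.

**Lemma 6.** *(i) Fix $a\in L_s$ and draw $a'$ uniformly from $L_t$. The law of the agreement set $\{i\in E_s\cap E_t:a_i=a_i'\}$ depends only on $s$ and $t$, and not on $a$ or $L$.*

*(ii) There are systems $L^{\rm one}$, $L^{\rm none}$ and $L^{\rm all}$ with the following properties. The first has exactly one solution. The second has none. A uniform solution of the third restricts to a uniform element of each $L_t^{\rm all}$.*

*Proof.* (i) Let $Y\subseteq E_s\cap E_t$. If $|Y|\le m-2$, then $a'|_Y$ is uniform, because all coefficients are nonzero. If $|Y|=m-1$, then $L_s=L_t$, a set of size $p^{m-2}$. In both cases, $\Pr[a'|_Y=a|_Y]=p^{-\min(|Y|,m-2)}$. By inclusion–exclusion, these probabilities determine the law.

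(ii) For $L^{\rm one}$, take the equations $\sum_{i\ne j}a_i=0$. They force every $a_j$ to equal $\sigma=\sum_ia_i$. Then $(m-1)\sigma=0$, so $a=0$.

For $L^{\rm all}$, take $\sum_{i\ne j}(i-j)a_i=0$. Any two of these equations are equivalent to $\sum_ia_i=\sum_iia_i=0$, which implies all the others. Any $m-2$ coordinates can be chosen freely and determine the remaining two. The restrictions are therefore uniform.

For $L^{\rm none}$, change the right-hand side of equation $m$ of $L^{\rm all}$ to 1. This contradicts equations 1 and 2. ∎

**Proof of (a).** Let $J=\lceil\kappa_0\Lambda/\varepsilon\rceil$ and $N=JN_0$. Since $\ln(N/\lambda)=O_H(\Lambda)+\ln\kappa_0$, a large constant $\kappa_0=\kappa_0(H)$ ensures

$$\tfrac12e^{-\varepsilon J/3}<\frac\lambda{8N}.\tag{5}$$

Suppose that all instances with at most $N$ documents lie in $\Phi^\varepsilon_{\rm NNN}$. Choose $J$ disjoint subsets of $[n]$ of size $\lfloor n/J\rfloor$, one for each of $J$ steps. Starting from $D=\emptyset$, each step will add to $D$ a copy of $L^{\rm none}$ on its own entities, and multiply $F_D^\star$ by at most $1-\varepsilon/3$. By (2) and (5), this is a contradiction.

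Any two variables share a slot, and each document takes its entities from a single step. A match must therefore take all its entities from one step. In particular, $D$ never has a match.

*A fresh match lowers the optimum.* Let $\Omega$ be the entity set of the current step. For $b\in\Omega^m$, let $S_b=\{(t,b|_{E_t}):t\in[k]\}$. The corpus $D\cup S_b$ has at most $N$ documents, and $b$ is its only match. A minimizer for $D$ does not retrieve $S_b$, so

$$F^\star_{D\cup S_b}<F_D^\star/(1+\varepsilon).$$

Round a minimizer for $D\cup S_b$ down to multiples of $\delta=\varepsilon\lambda/(48N^2)$. The penalty does not increase, and the residual moves by at most $N\delta$. By (2), the objective increases by at most $2N\delta\le\frac\varepsilon3F^\star_{D\cup S_b}$.

Write the rounded vector as $w_D+\sum_t\omega_te_{(t,b|_{E_t})}$, with $w_D$ supported in $D$. Here $\omega_t=0$ if that document is already in $D$, which can happen only when $E_t=\emptyset$. Since $(1+\varepsilon/3)/(1+\varepsilon)\le1-\varepsilon/3$,

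$$F\Big(w_D+\sum_t\omega_te_{(t,b|_{E_t})}\Big)\le(1-\varepsilon/3)F_D^\star.\tag{6}$$

*Many matches use the same coefficients.* Color $b$ by $(w_D,\omega)$. By (2), there are at most $Q=(1+1/(\lambda\delta))^N$ colors, and $\ln Q=O_H(\Lambda^2/\varepsilon)$. For large $\kappa$, the hypothesis on $n$ allows us to apply (R3). We obtain sets $B_1,\dots,B_m\subseteq\Omega$ of size $p$, and a single pair $(w_D,\omega)$ that satisfies (6) for all $b\in\prod_iB_i$.

*A corpus with no match does as well.* Draw independent uniform bijections $g_i:\mathbb F_p\to B_i$. For a system $L$, put

$$y(L,g)=\sum_t\frac{\omega_t}{|L_t|}\sum_{a\in L_t}e_{(t,g(a))}.$$

The law of $(t,g(a))$ does not depend on $a$. The joint law of $(s,g(a))$ and $(t,g(a'))$ depends only on $s$, $t$ and the agreement set. By Lemma 6(i), the first and second moments of $y(L,g)$ are thus the same for every $L$. On the non-negative orthant, $F$ is a quadratic polynomial. Consequently,

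$$\mathbb E_gF\big(w_D+y(L^{\rm none},g)\big)=\mathbb E_gF\big(w_D+y(L^{\rm all},g)\big)\le(1-\varepsilon/3)F_D^\star.$$

The inequality follows from convexity: by Lemma 6(ii), $w_D+y(L^{\rm all},g)$ is an average of vectors satisfying (6). So some $g$ gives $F^\star_{D\cup g(L^{\rm none})}\le(1-\varepsilon/3)F_D^\star$, which completes the step. ∎

**Proof of (b).** Fix $\delta>0$ and an integer $M\ge p$, to be chosen at the end.

*Removing the names.* Given one pair of entities for each variable, consider all documents with values in those pairs. Label each such document by its slot and by its choice of the lower or upper entity in each variable. Color the tuple of pairs by the labeled table of inner products among these documents' embeddings and $v$, rounded to multiples of $\delta$. The number of colors depends only on $H$ and $\delta$.

For large $n$, (R4) gives homogeneous sets of size $M+1$. Delete the largest element of each to obtain $B_1,\dots,B_m$. Any single value in $B_i$ is then the lower element of a pair in the homogeneous set.

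Take documents $x,y$ in slots $s,t$ with values in the sets $B_i$. Let $\sigma$ record whether $x_i<y_i$, $x_i=y_i$ or $x_i>y_i$, for each $i\in E_s\cap E_t$. By homogeneity, $u_x^\top u_y$ is within $\delta$ of a number $G_{st}(\sigma)$. Likewise, $u_x^\top v$ is within $\delta$ of a number that depends only on $s$.

*Removing the order.* Suppose $\sigma'$ is obtained from $\sigma$ by reversing a strict inequality in variable $j$. Fix the other values of $x$ and $y$. Let $x(i)$ and $y(i)$ take the $i$-th smallest value of $B_j$ in variable $j$. Applying (R5) in each embedding coordinate, and then Cauchy–Schwarz, gives

$$\pi M\ge\Big|\sum_{i\ne i'}\frac{u_{x(i)}^\top u_{y(i')}}{i-i'}\Big|\ge\big(|G_{st}(\sigma)-G_{st}(\sigma')|-2\delta\big)\sum_{i>i'}\frac1{i-i'}.$$

The last sum is at least $M(\ln M-1)$. After at most $m$ reversals, we conclude that $u_x^\top u_y$ is within

$$\delta'=\delta+m\Big(2\delta+\frac\pi{\ln M-1}\Big)$$

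of a number that depends only on $s$, $t$ and the agreement set of $x$ and $y$.

*A near-optimal tie.* Take $C=g(L^{\rm one})$, for any injections $g_i:\mathbb F_p\to B_i$. Let $w^\star$ be a minimizer, and let $\bar w$ be obtained by averaging $w^\star$ over the documents of $C$ in each slot. By (2), $\|\bar w\|_1=\|w^\star\|_1\le N_0/\lambda$. For $x\in C$,

$$\nabla F(\bar w)_x=\sum_{y\in C}u_x^\top u_y\,\bar w_y-u_x^\top v+\lambda_1+\lambda_2\bar w_x.$$

By Lemma 6(i), this is within $\delta'(\|\bar w\|_1+1)\le2\delta'N_0/\lambda$ of a number that depends only on the slot of $x$. The vector $\bar w-w^\star$ sums to zero in each slot, and its $\ell_1$ norm is at most $2N_0/\lambda$. By convexity,

$$F(\bar w)-F_C^\star\le\nabla F(\bar w)^\top(\bar w-w^\star)\le4\delta'N_0^2/\lambda^2.$$

Choose $\delta$ and $M$ so that the right-hand side is at most $\varepsilon\lambda/(8N_0)$. This choice depends only on $H$, $\lambda$ and $\varepsilon$. By (2), $F(\bar w)\le(1+\varepsilon)F_C^\star$.

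However, a slot $[m]\setminus\{j\}$ contains $p^{m-2}\ge3$ documents. They have equal coefficients in $\bar w$, and only one of them is evidence. So $\bar w$ does not retrieve $S$. ∎

### A.3 Proof of Theorem 4

Fix a shared variable. Let $s$ be the first slot that contains it, and let $t$ be another such slot. Set all tags and all other variables to 1. Write $x_j(a)$ for the document of slot $j$ in which the shared variable has value $a$.

For $A\subseteq[n]$ with $|A|=W$, let $D_A$ consist of $x_s(a)$ for $a\in A$, of $x_t(a)$ for $a\notin A$, and of all documents of the above form in the other slots. This corpus has no match. For each $a\in A$, adding $x_t(a)$ gives an instance in $\mathcal I_W$.

Let $w$ be the minimizer for $D_A$, with value $f>0$ and residual $r=v-Uw$. Then $\|r\|_2^2\le2f$ and $\lambda_2\|w\|_2^2\le2f$. Put $\zeta_a=u_{x_t(a)}^\top r-\lambda_1$. For $a\notin A$, the optimality conditions give $\zeta_a\le\lambda_2w_{x_t(a)}$.

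Now let $a\in A$. Optimality of $w$ and strong convexity give

$$F^\star_{D_A\cup\{x_t(a)\}}\ge f+\min_{\omega\ge0}\big(-\zeta_a\omega+\tfrac{\lambda_2}2\omega^2\big)=f-\frac{[\zeta_a]_+^2}{2\lambda_2}.$$

The left-hand side is below $f/(1+\varepsilon)$, because $w$ does not retrieve the evidence. Hence $\zeta_a\ge\sqrt{\varepsilon\lambda_2f}$.

Put $\Sigma_A=\sum_{a\in A}u_{x_t(a)}$. Suppose $|A'|=W$ and $j=|A\setminus A'|\ge W/2\ge8/\varepsilon$. By Cauchy–Schwarz on $A'\setminus A$,

$$(\Sigma_A-\Sigma_{A'})^\top r\ge j\sqrt{\varepsilon\lambda_2f}-\sqrt{2j\lambda_2f}\ge\tfrac W4\sqrt{\varepsilon\lambda_2f}.$$

Therefore $\|\Sigma_A-\Sigma_{A'}\|_2\ge\Delta:=W\sqrt{\varepsilon\lambda_2/32}$.

For a uniform $W$-set $A$, we have $\mathbb E\|\Sigma_A-\mathbb E\Sigma_A\|_2^2\le W$. So at least half of the sums lie in one ball of radius $\sqrt{2W}$. A given set overlaps in more than $W/2$ elements with at most a fraction $2^W(W/n)^{W/2}$ of all $W$-sets. Greedy selection thus finds at least

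$$\tfrac12\Big(\frac n{4W}\Big)^{W/2}\ge\Big(\frac n{4W}\Big)^{W/4}\ge2$$

sums in this ball, pairwise at distance at least $\Delta$. The inequality $\Delta\le2\sqrt{2W}$ is the first claim. By volume, the number of these sums is at most

$$\big(1+2\sqrt{2W}/\Delta\big)^d=\big(1+16/\sqrt{\varepsilon\lambda_2W}\big)^d,$$

which is the second claim. ∎

### A.4 Proof of Proposition 5

This is a pointer-chasing argument in the spirit of Nisan and Wigderson (1993). All tags are 1. Slot 1 holds one document, with a uniform entity $a_1$. For $t\ge2$, slot $t$ holds the documents $(a,f_t(a))$, $a\in[n]$, where the $f_t:[n]\to[n]$ are independent uniform functions. The unique match is given by $a_t=f_t(a_{t-1})$, and the width is 1. We may assume that the retriever is deterministic and uses $k-1$ rounds.

We give the retriever extra information. Each call is run separately in each slot $t\ge2$, by testing "$f_t(a)=b$?" in the requested order until the quota is met or the list ends. All test results are revealed. A cell $(t,a)$ is *opened*, and its value revealed, once a test on it succeeds or at least $n/2$ distinct values have been tested. At the end of round $t$ we also reveal $a_t$, opening its cell if necessary.

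This information determines the true answers to the calls. Given the history, the unopened cells are independent, and each is uniform on more than $n/2$ values.

A new test on an unopened cell succeeds with probability at least $1/n$, and a slot has at most $K$ successes per round. So the first $t$ rounds make at most $tKn$ such tests in slot $t+1$, in expectation. The set $O_t$ of open cells in that slot after round $t$ therefore satisfies $\mathbb E|O_t|\le tK+2tK=3tK$.

Call round $t$ *lucky* if $(t+1,a_t)\in O_t$. Condition on the history before round $t$, and suppose that no earlier round was lucky. Then $a_t$ is uniform on more than $n/2$ values. It is also independent of $f_{t+1}$, and hence of $O_t$. The probability that $t$ is the first lucky round is thus at most $6tK/n$.

If no round is lucky, $a_k$ remains uniform on more than $n/2$ values. The success probability is therefore at most

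$$\sum_{t=1}^{k-1}\frac{6tK}n+\frac2n\le\frac{3k^2K}n.\qquad∎$$
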